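# Exact Limits of Feedback for First-Order Partial Integro-Differential Equations with Concurrent Input and State Delays and an Unknown Nonlinear Inlet Recycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much nonlinear uncertainty boundary feedback can overcome when an input delay $D_1$ and a state delay $D_2$ act together. The plant consists of $m$ first-order hyperbolic partial integro-differential equations (PIDEs) with unit speed, known delays and a known linear part. All inlet components are actuated, the outlet is measured exactly, and the outlet returns to the inlet through an unknown nonlinear map. Stabilization means global boundedness in the supremum norm under bounded disturbances.

Let $r=(1+D_1)/(1+D_2)$. Suppose that the unknown map ranges over the span of finitely many locally Lipschitz homogeneous maps of degrees in $[1,b]$, including a pure power of degree $b>1$. If $D_1\le D_2$, a stabilizing causal feedback exists exactly when $b<(1+r)^{1+1/r}/r$. If $D_1>D_2$, it exists exactly when $b<\lceil r\rceil/(\lceil r\rceil-1)$. Neither limit depends on $m$ or on the number of parameters. For an arbitrary map that is Lipschitz in the maximum norm, an explicit admissible Lipschitz constant is obtained for all delays. For pure transport this constant is optimal when $1/r$ is an integer, and also when $r$ is $2$ or an odd integer and $m\ge(r+1)/2$. The controller combines backstepping, prediction and active probing.

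## 1. Introduction

First-order hyperbolic PIDEs describe transport processes such as plug flow reactors and heat exchangers. In a process with recycle, the return line produces a state delay and the feed line produces an input delay. The returned stream may also pass through a unit whose characteristic is nonlinear and poorly known. One then needs to know which of these processes can be stabilized at all.

For linear PIDEs, backstepping was introduced in [2] and extended to recycle delays in [3]. Simultaneous compensation of input and state delays is singled out as an open direction in [4]. The predictor of [5] treats difference equations under an ordering of the two delays. Zhong and Qi [1] recently achieved finite-time stabilization of a linear PIDE with no such ordering. Predictors for nonlinear plants with known models are developed in [7–9]. These works analyze particular controllers and do not locate the point at which every controller fails.

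Limits of that kind are known in discrete time. The plant $y_{t+1}=\theta y_t^b+u_t+w_{t+1}$ with unknown $\theta$ is stabilizable exactly when $b<4$, for stochastic noise [10] and for bounded noise [11]. With several parameters the criterion depends on all the exponents present [12], and an unknown exponent lowers the limit [15]. For an unknown scalar Lipschitz map the critical constant is $3/2+\sqrt2$ [13]. An impossibility bound for higher-order plants is given in [14], and a game-theoretic characterization for vector plants in [16].

This paper finds such limits for the plant of [1] with an unknown nonlinear recycle added at the inlet. The main difficulty is that a controller learns the recycle map only by driving the outlet to new amplitudes, and each such excursion comes back amplified by an unknown amount. We construct a finite train of probing pulses in which later pulses supply the information needed to contain the echoes of earlier ones. We then prove matching obstructions for all causal controllers.

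The contributions are the following.

1. The critical growth exponent is found for every pair of delays, including the borderline case (Theorem 1). It exceeds $4$ when $D_1<D_2$ and grows without bound with $D_2$. It is at most $2$ as soon as $D_1>D_2$. Thus the delay ordering, which is irrelevant in [1], decides stabilizability under nonlinear uncertainty.
2. For Lipschitz uncertainty, an explicit admissible constant is found for all delays. For pure transport in sufficiently high dimension, it is exact at infinitely many delay ratios on each side of $D_1=D_2$ (Theorem 2). At equal delays the exact constant is $4$ in every dimension.
3. Probing cannot be dispensed with in general. For scalar pure transport with $D_1\le D_2$, certainty-equivalence cancellation fails at $b=4$, however long the state delay is (Proposition 3).

Several ingredients come from earlier work. The transformation is the observer form of [2,6]. Recursions for logarithmic amplitudes go back to [10,11]. Building a worst-case map from extreme slopes is due to [13,14], and a network version appears in [17]. Probing and switching are classical ideas [18,19].

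Section 2 states the problem. Section 3 gives the predictor and the main results. Section 4 constructs the probing signal, Section 5 proves stability, and Section 6 proves the obstructions. Section 7 concludes.

*Notation.* The symbol $|\cdot|$ is the maximum norm on $\mathbb R^m$, $\mathbf e_1$ is the first unit vector, and $a^\pm=\max\{\pm a,0\}$. For a map $\chi$, set $\|\chi\|_R=\max_{|\xi|\le R}|\chi(\xi)|$. The map $\pi_R$ clips each coordinate to $[-R,R]$. Relations between signals hold almost everywhere, and suprema, upper limits and ranges of signals are essential ones. For $\rho>0$ define

$$\beta(\rho)=\frac{(1+\rho)^{1+1/\rho}}{\rho},\qquad\text{so that}\qquad \max_{0\le z\le1}(z-z^{1+\rho})=\frac1{\beta(\rho)}.\tag{1}$$

## 2. Problem statement

For $u(x,t)\in\mathbb R^m$, $x\in(0,1)$ and $t>0$, consider

$$u_t(x,t)=-u_x(x,t)+c(x)u(1,t-D_2)+\int_x^1f(x,\xi)u(\xi,t)\,d\xi,\tag{2}$$

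$$u(0,t)=U(t-D_1)+\phi\big(u(1,t-D_2)\big)+d(t).\tag{3}$$

The delays $D_1,D_2\ge0$ and the continuous matrix functions $c,f$ are known. The map $\phi:\mathbb R^m\to\mathbb R^m$ and the bounded disturbance $d$ are unknown. The measurement is $y(t)=u(1,t)$. The initial data are $u(\cdot,0)$, the output on $(-D_2,0)$ and the input on $(-D_1,0)$, all bounded. Solutions are understood along characteristics. The plant of [1] is the case $m=1$, $\phi=0$, $d=0$.

A *feedback law* is any map that assigns a locally bounded measurable $U$ to the initial input and a locally bounded measurable $y$, such that $U|_{(0,T)}$ depends on $y$ only through $y|_{(-D_2,T)}$. No continuity or finite memory is required. Transport takes unit time, so the closed loop is solved uniquely on successive unit intervals.

**Definition 1.** A class of maps is *stabilizable* if a single feedback law makes $u$ bounded on $(0,1)\times(0,\infty)$ for every $\phi$ in the class, every bounded $d$ and all initial data.

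We consider two classes. The parametric case (P) concerns the following space.

**Assumption 1.** Let $b>1$. The space $\mathcal V$ is the linear span of finitely many locally Lipschitz maps $\mathbb R^m\to\mathbb R^m$, each positively homogeneous of a degree in $[1,b]$. It contains $\psi(\xi)=\psi_1(\xi_1)\mathbf e_1$, where $\psi_1(\xi_1)$ is either $|\xi_1|^b$ or $|\xi_1|^{b-1}\xi_1$.

An example, for integer $b$, is the space of all polynomial maps of degree at most $b$ that vanish at the origin. The map $\psi$ is needed only for the negative results.

The space $\mathcal V$ is finite-dimensional and invariant under dilations, and $\|\cdot\|_1$ is a norm on it. Hence there is $C_0\ge1$ such that, for all $\chi\in\mathcal V$ and $R>0$,

$$|\chi(\xi)-\chi(\xi')|\le C_0\|\chi\|_R\max\Big\{1,\frac{|\xi|}R,\frac{|\xi'|}R\Big\}^{b-1}\frac{|\xi-\xi'|}{R}.\tag{4}$$

The Lipschitz case (L) concerns the class $\mathcal L_L$ of all $L$-Lipschitz maps with $\phi(0)=0$. In this case we put $b=C_0=1$.

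Throughout the paper,

$$p=1+D_1,\qquad q=1+D_2,\qquad r=p/q,\qquad N=\lceil r\rceil-1 .$$

Thus $Nq<p\le(N+1)q$, and $N=0$ exactly when $D_1\le D_2$.

## 3. Backstepping control design

### 3.1. Backstepping transformation

**Lemma 1.** There is a bounded matrix function $k$, supported in $[0,q]$ and determined by $c,f,D_2$, such that, with $w(t)=d(t-1)$,

$$y(t)=(k*y)(t)+\phi(y(t-q))+U(t-p)+w(t),\qquad t>1.\tag{5}$$

The restriction of $y$ to $(1-q,1)$ depends only on $u(\cdot,0)$ and the initial output, and it can be any bounded function. Moreover,

$$\|u(\cdot,t)\|_\infty\le C\sup_{(t-D_2,\,t+1)}|y|.\tag{6}$$

**Proof.** Define $K$ on $0\le x\le\xi\le1$ by

$$K(x,\xi)=\int_0^x\Big[f(\sigma,\xi-x+\sigma)-\int_\sigma^{\xi-x+\sigma}K(\sigma,\eta)f(\eta,\xi-x+\sigma)\,d\eta\Big]d\sigma .$$

The $n$th term of the successive approximations is bounded by $(x\|f\|_\infty)^n/n!$, so a continuous solution exists. It satisfies $K(0,\xi)=0$ and $(\partial_x+\partial_\xi)K=f-\int_x^\xi K(x,\eta)f(\eta,\xi)\,d\eta$.

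The Volterra transformation $v=u-\int_x^1K(x,\xi)u(\xi,t)\,d\xi$ is boundedly invertible and preserves both boundary values. Integration by parts for smooth data, and approximation in general, give

$$v_t+v_x=F(x,t):=K(x,1)y(t)+\Big(c(x)-\int_x^1K(x,\xi)c(\xi)\,d\xi\Big)y(t-D_2).$$

Therefore

$$v(x,t)=y(t+1-x)-\int_x^1F(\xi,t+\xi-x)\,d\xi .$$

This identity gives (6), and at $x=0$ it gives (5). At $t=0$ it is a Volterra equation of the second kind that puts $y|_{(0,1)}$ in bijection with $v(\cdot,0)$. ∎

Since $y$ is a trace of $u$ along characteristics, $u$ is bounded if and only if $y$ is bounded. We work with (5) from now on.

### 3.2. Predictor

Let $y^*$ be a reference signal. Let $\hat\phi_t$ be a locally Lipschitz estimate of $\phi$, piecewise constant in $t$. For $t\ge1$ define $P_t(s)=y(s)$ for $s\le t$, and

$$P_t(s)=(k*P_t)(s)+\hat\phi_t(P_t(s-q))+U(s-p),\qquad t<s\le t+p.$$

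The control is chosen to make $P_t(t+p)=y^*(t+p)$:

$$U(t)=y^*(t+p)-(k*P_t)(t+p)-\hat\phi_t\big(P_t(t+p-q)\big).\tag{7}$$

For $t\in[t_0,t_0+1)$, all arguments of $\hat\phi_t$ are determined by $y$ up to time $t$ and by $U$ before $t_0$. On that interval, (7) is therefore a linear Volterra equation for $U$ with a unique bounded solution. Signals enter (7) only under integrals or at finitely many fixed shifts of $t$, so the definition respects equality almost everywhere.

Fix $t$ and put $e=y-P_t$. Then $e=0$ up to time $t$, and $e=k*e+\zeta$ on $(t,t+p]$, where

$$\zeta(s)=w(s)+\phi(y(s-q))-\hat\phi_t(P_t(s-q)).\tag{8}$$

By Gronwall's inequality and (7),

$$|e(s)|\le|\zeta(s)|+C\int_t^s|\zeta|,\qquad y(t+p)-y^*(t+p)=e(t+p).\tag{9}$$

**Remark 1.** If $\phi$ is known and $d=0$, the choice $\hat\phi_t=\phi$, $y^*=0$ gives $e=0$. The state then vanishes in finite time for all delays and all growth rates. The limits below therefore cannot be seen in a nominal analysis.

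### 3.3. Main results

**Theorem 1.** Under Assumption 1, and for any $c$ and $f$, the class $\mathcal V$ is stabilizable if and only if

$$b<b_*(r):=\begin{cases}\beta(r),&D_1\le D_2,\\ 1+1/N,&D_1>D_2.\end{cases}$$

If $b\ge b_*(r)$, failure occurs under any prescribed positive bound on $d$.

If $b<b_*(r)$, the feedback can be chosen so that $U$ is bounded and

$$\limsup_{t\to\infty}\|u(\cdot,t)\|_\infty\le\Gamma\|d\|_\infty.\tag{10}$$

The constant $\Gamma$ depends on upper bounds for $\|\phi\|_1$ and $\|d\|_\infty$, which the controller need not know, but not on the initial data. When $d=0$, the state and the control vanish after a finite time.

**Theorem 2.** Let

$$L_*(r)=\min_{1\le j\le N+1}\beta\Big(\frac{1+r}{j}-1\Big)^{1/j}.$$

(i) For any $c,f,m$ and any $L<L_*(r)$, the class $\mathcal L_L$ is stabilizable, with $U$ bounded and with (10).

(ii) Let $c=f=0$. In each of the following cases, $\mathcal L_L$ is stabilizable if and only if $L<L_*(r)$:

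- $1/r=n$ is an integer and $m\ge1$; then $L_*=(n+1)^{n+1}/n^n$;
- $r=2$ and $m\ge2$; then $L_*=3\sqrt3/2$;
- $r$ is an odd integer and $m\ge(r+1)/2$; then $L_*=16^{1/(1+r)}$.

Some values are listed below.

| $r$ | $1/3$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $b_*$ | $256/27$ | $27/4$ | $4$ | $2$ | $3/2$ |
| $L_*$ | $256/27$ | $27/4$ | $4$ | $3\sqrt3/2$ | $2$ |

**Remark 2.** The function $\beta$ is strictly decreasing. Hence a completely unknown quadratic or cubic recycle can be handled exactly when $D_1\le D_2$, and a quartic one exactly when $D_1<D_2$.

The proofs occupy Sections 4–6.

## 4. Construction of the probing signal

In this section and the next, $b<b_*(r)$ in case (P) and $L<L_*(r)$ in case (L). In both cases $N(b-1)<1$.

The probing amplitudes follow a profile that starts from zero, ends constant, and is nearly exponential on every window of a given length.

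**Lemma 2.** Let $H=p+5q$ and $\eta>0$. There are $T\ge H$ and a nondecreasing function $\mu$ with the following properties. It vanishes on $(-\infty,0)$, is at least $1$ on $[0,\infty)$ and is constant on $[T,\infty)$. For each $s\ge0$ there is $z\in[0,1]$ with

$$\Big|\frac{\mu(s-\sigma)}{\mu(s)}-z^{\sigma/q}\Big|\le\eta\qquad\text{for all }\sigma\in[q,H].$$

**Proof.** Put $\mu(s)=(1+\min\{s,T\})^\alpha$ for $s\ge0$. Choose first $\alpha\ge1$ large and then $T$ large.

For $s\le H$ the ratio is at most $(1-q/(1+H))^\alpha$, and we take $z=0$. For $s\ge T$ it is at least $(1-H/(1+T))^\alpha$, and we take $z=1$.

For $H<s<T$ it equals $(1-x/\alpha)^\alpha$ with $x=\alpha\sigma/(1+s)$. Since $0\le \mathrm e^{-x}-(1-x/\alpha)^\alpha\le x^2\mathrm e^{-x}/\alpha\le1/\alpha$, we take $z=\mathrm e^{-\alpha q/(1+s)}$. ∎

Let $h\in(0,q/2)$ with $h/q$ irrational, and let $J=\lceil T/h\rceil$. The *pulses* are $\Pi_j=[jh,jh+\varepsilon)$ for $0\le j\le J$. We always take $\varepsilon<h$ so small that the intervals $\Pi_j+nq$, $n\ge0$, are pairwise disjoint. Their union is denoted by $\mathcal T$. The set of *echoes* is $\mathcal E=\mathcal T+q\subset\mathcal T$. It is disjoint from the pulses, and

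$$s\notin\mathcal E\quad\Longrightarrow\quad s-iq\notin\mathcal T\ \text{ for all } i\ge1.\tag{11}$$

Define an envelope $\ell$ by $\ell=0$ outside $\mathcal T$ and $\ell=\mu$ on $\mathcal T$, with one exception. In case (P) with $N=1$, on the intervals $\Pi_j+nq$ with $n$ odd, put

$$\ell(s)=\max\big\{\mu(s-q),\,2\mu(s-q)-2\mu(s-3q)\big\}+\gamma\mu(s),\qquad\gamma=\frac{2-b}8 .$$

Set $\kappa(s)=\mu(s-p-q-2h)$. This function bounds from below the level that has been explored when the control for time $s$ is chosen. The size of the prediction error will be governed by

$$\Lambda(s)=\max_{1\le j\le N+1}\begin{cases}(b-1)\sum_{i=1}^{j-1}\ell(s-iq)+b\big(\ell(s-jq)-\kappa(s)\big)^+&\text{in (P)},\\[2pt] L^j\big(\ell(s-jq)-\kappa(s)\big)^+&\text{in (L)}.\end{cases}$$

By (11), $\Lambda=0$ outside $\mathcal E$.

**Lemma 3.** If $\eta$ and $h$ are small, there is $\delta>0$, independent of $\varepsilon$, such that $\Lambda\le\ell-\delta$ on $\mathcal E$.

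**Proof.** Let $s\in\Pi_{j_0}+nq$ with $n\ge1$. When $s-iq\notin\mathcal T$, replace $\ell(s-iq)=0$ by the nonnegative formula corresponding to the parity of $n-i$. This can only increase $\Lambda(s)$.

Now $\Lambda(s)/\mu(s)$ and $\ell(s)/\mu(s)$ are fixed Lipschitz functions of finitely many ratios covered by Lemma 2. Also $0\le z^{1+r}-z^{1+r+2h/q}\le2h/q$. Up to an error $O(\eta+h)$, we may therefore substitute $z^i$ for $\mu(s-iq)$ and $z^{1+r}$ for $\kappa(s)$. Since $\mu(s)\ge1$, it suffices to find a positive margin after this substitution, uniformly in $z\in[0,1]$. We distinguish three cases.

**Case (i): (L), or (P) with $N=0$.** We need $L^j(z^j-z^{1+r})<1$ for $j\le N+1$, or $b(z-z^{1+r})<1$, respectively. Both follow from (1).

**Case (ii): (P) with $N\ge2$.** Let $\Sigma_j=1+z+\dots+z^{j-1}$. We claim that

$$z-\frac{z^{N+2}}{\Sigma_{N+1}}\le\frac N{N+1}.\tag{12}$$

For $z>0$ and $x=1/z$, this is equivalent to

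$$(N+1)x+x^2+\dots+x^{N+1}-Nx^{N+2}\le N+1.$$

Equality holds at $x=1$. For $x\ge1$ the derivative of the left side is at most $x^{N+1}(N+1)(2-N)/2\le0$. This proves (12).

Since $z^{1+r}\ge z^{N+2}$, the $j$th expression in $\Lambda$ is at most

$$(b-1)(\Sigma_j-1)+b(z^j-z^{N+2})=1-\Sigma_j\Big[1-b\Big(z-\frac{z^{N+2}}{\Sigma_j}\Big)\Big]\le\frac{bN}{N+1}<1 .$$

**Case (iii): (P) with $N=1$.** Here $b-1\le b/2$, $\;b/2+2\gamma<1$ and $z^{1+r}\ge z^3$. Put $x=\max\{z,2z-2z^3\}\in[z,1]$. Then

$$z+2z^2(x-z)\le x,\qquad zx+2z^2(1-z)\le1 .$$

The first inequality holds because $x>z$ forces $2z^2<1$. The left side of the second is $3z^2-2z^3$ if $x=z$, and is at most $1/2+8/27$ otherwise.

For odd $n$, the envelope becomes $x+\gamma$, while $\Lambda$ is at most

$$\max\big\{b(z-z^3),\ (b-1)z+bz^2(x+\gamma-z)\big\}\le\tfrac b2x+2\gamma z\le x .$$

For even $n$, the envelope becomes $1$, while $\Lambda$ is at most

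$$\max\big\{b(z(x+\gamma)-z^3),\ (b-1)z(x+\gamma)+bz^2(1-z)\big\}\le\tfrac b2+2\gamma<1 .\qquad∎$$

From now on $\mu,h,J,\delta$ are fixed.

## 5. Stability analysis

Write $\bar w=\|d\|_\infty$. The controller runs a sequence of *campaigns*. Each has parameters $B\ge1$, $G>0$ and $\varepsilon$. It also has its own clock, which reads $-p$ at the start, so that its control acts on $y$ from time $0$.

Put $A(\ell)=\mathrm e^{G\ell}$ in (P) and $A(\ell)=G\ell$ in (L), and let $R_j=A(\mu(jh))$ for $j\ge0$. We always require

$$R_0\ge2^bC_0B.\tag{13}$$

Fix a measurable $\varsigma:[0,1)\to[-1,1]^m$ whose range is the whole cube. A campaign applies (7) with the following reference and estimate.

- **Reference.** On $\Pi_j$, $y^*(s)=R_j\,\varsigma((s-jh)/\varepsilon)$. Elsewhere $y^*=0$.
- **Estimate.** Initially $\hat\phi_t=0$. At each time $q+(j+1)h$, $j=0,1,\dots$, choose a *fit* $\chi$ in $\mathcal V$ or $\mathcal L_L$ that minimizes
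$$\sup_s\big|y(s)-(k*y)(s)-U(s-p)-\chi(y(s-q))\big|$$
over all past times $s$ at which (5) holds. Until the next update, use $\hat\phi_t=\chi$ in (P) and $\hat\phi_t=\chi\circ\pi_{R_j}$ in (L).

Minimizers exist by finite dimensionality in (P) and by the Arzelà–Ascoli theorem in (L). We fix a rule for selecting one. Since $\phi$ has residual at most $\bar w$, a fit computed at time $t$ satisfies

$$|\phi-\chi|\le2\bar w\quad\text{on the range of $y$ before time }t-q.\tag{14}$$

The aim of a campaign is to ensure, for $s\ge0$,

$$|y(s)-y^*(s)|\le B\quad(s\notin\mathcal E),\qquad|y(s)|\le A(\ell(s))\quad(s\in\mathcal E).\tag{15}$$

### 5.1. Estimation and prediction errors

**Lemma 4.** Suppose that $|y-y^*|\le B'\le B$ on $\Pi_j$. Then every fit computed at or after time $q+(j+1)h$ satisfies $\|\phi-\chi\|_{R_j}\le4\bar w$ in (P), and $\|\phi-\chi\|_{R_j}\le2\bar w+2LB'$ in (L).

**Proof.** Every $\xi$ with $|\xi|\le R_j$ lies within $B'$ of the range of $y$ on $\Pi_j$. Together with (14), this proves (L). In (P), (4) and (13) give $\|\phi-\chi\|_{R_j}\le2\bar w+\frac12\|\phi-\chi\|_{R_j}$. ∎

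**Lemma 5.** Fix $t$, let $\mathcal E'$ be $\mathcal E$ or the empty set, and put $W=(t,t+p]\setminus\mathcal E'$. Suppose that

$$|\hat\phi_t(\xi)-\hat\phi_t(\xi')|\le M\max\{1,|\xi|,|\xi'|\}^{b-1}|\xi-\xi'|.$$

Suppose also that, for some $Y\ge0$ and $\omega\le M$, we have $\int_{\mathcal E'\cap(t,t+p]}|\zeta|\le\omega$ and

$$|y(s-q)|\le Y,\qquad|w(s)+(\phi-\hat\phi_t)(y(s-q))|\le\omega\qquad(s\in W).$$

Then $|\zeta|+|e|\le C(M)\,\omega\,(1+Y)^{N(b-1)}$ on $W$.

**Proof.** For $s\in W$, either $s-q\le t$ or $s-q\in W$. By (8),

$$|\zeta(s)|\le\omega+M\big(1+Y+|e(s-q)|\big)^{b-1}|e(s-q)| .$$

We show by induction that $|\zeta|+|e|\le C\omega(1+Y)^{i(b-1)}$ on $W\cap(t,t+(i+1)q]$ for $0\le i\le N$.

For $i=0$ we have $e(s-q)=0$, and (9) gives the claim. If it holds for $i$, then $|e(s-q)|\le C(1+Y)$ on the next interval, because $i(b-1)\le1$ and $\omega\le M$. The displayed inequality and (9) then give it for $i+1$. ∎

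### 5.2. A single campaign

**Proposition 1.** For every $S\ge1$ there are $B,G,\varepsilon$ satisfying (13) with the following property. Suppose that $\|\phi\|_1\le S$, $\bar w\le S$, and $|y|,|U|\le S$ before the campaign starts. If the campaign runs forever, then (15) holds for all $s\ge0$.

**Proof.** The parameters are chosen in the order $B,G,\varepsilon$. Constants $C_S$ may depend on $S$ but not on $G$ or $\varepsilon$. By (5), $|y|\le Y_0$ before time $0$, where $Y_0$ depends only on $S$.

We prove (15) successively on the intervals $[nq,(n+1)q)$. Let $\tau$ lie in the current interval and put $t=\tau-p$. The function $\zeta$ involves $y$ only up to time $\tau-q$, where the induction hypothesis applies. By Lemma 4, $\|\hat\phi_t\|_1\le5S$ in (P). In (L), $\hat\phi_t$ is $L$-Lipschitz and vanishes at the origin.

**Step 1: the echoes have small integral effect.** The envelope $\ell$ is bounded. Lemma 5 with $\mathcal E'=\emptyset$ therefore bounds $|\zeta|$ by a number $Z$ depending only on $S,B,G$. We choose $\varepsilon$ last, with $(J+1)(N+2)\varepsilon Z\le1$. Then

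$$\int_{\mathcal E\cap(t,\tau]}|\zeta|\le1 .$$

**Step 2: times outside the echoes.** Suppose that $|y|\le Y$ outside $\mathcal T$ up to time $\tau-q$. Apply Lemma 5 with $\mathcal E'=\mathcal E$ and $\omega=C_S(1+Y)^b$. It gives $|\zeta|+|e|\le\Psi(Y)$ outside $\mathcal E$. Here $\Psi$ depends only on $S$, and may be taken nondecreasing with $\Psi(Y)\ge Y$.

Let $n_1=\lceil(Jh+p+2q)/q\rceil$. On the first $n_1$ intervals, $|y-y^*|$ is bounded outside $\mathcal E$ by the successive iterates $\Psi(Y_0),\Psi^2(Y_0),\dots$. All pulses lie in these intervals, so they are tracked to within $B_1=\Psi^{n_1}(Y_0)$.

On later intervals a fit is in use, and Lemma 4 gives $\|\phi-\hat\phi_t\|_{R_0}\le C_S$ with a constant independent of $B$. Since $B\le R_0$, Lemma 5 with $Y=B$ gives $|\zeta|+|e|\le C_S(1+B)^{N(b-1)}$ outside $\mathcal E$. Because $N(b-1)<1$, we can fix $B\ge\max\{1,B_1\}$, depending only on $S$, for which this bound is at most $B$.

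This proves the first half of (15). Together with Step 1, it also gives $\int_t^\tau|\zeta|\le C_S$. By (9),

$$|e(s)|\le|\zeta(s)|+C_S\qquad(t<s\le\tau).\tag{16}$$

**Step 3: the echoes.** Let $\tau\in\mathcal E$ and $s_i=\tau-iq$. Then $y(\tau)=e(s_0)$ and $e(s_{N+1})=0$. If the fit with index $j$ is in use at time $t$, then $\mu(jh)\ge\kappa(\tau)$. If no fit is in use, then $\kappa(\tau)=0$. Note also that $R_j=R_J$ for $j\ge J$.

In (P), Lemma 4 and (4) give

$$|(\phi-\hat\phi_t)(\xi)|\le C_S\max\{1,|\xi|\mathrm e^{-G\kappa(\tau)}\}^b .$$

Moreover, $|y(s_i)|\le C_S\mathrm e^{G\ell(s_i)}$ for $i\ge1$. Hence, by (8) and (16),

$$|e(s_i)|\le C_S\Big[\mathrm e^{Gb(\ell(s_{i+1})-\kappa(\tau))^+}+\big(\mathrm e^{G\ell(s_{i+1})}+|e(s_{i+1})|\big)^{b-1}|e(s_{i+1})|\Big].$$

Define $E_N=b(\ell(s_{N+1})-\kappa(\tau))^+$ and, for $i<N$,

$$E_i=\max\big\{b(\ell(s_{i+1})-\kappa(\tau))^+,\ (b-1)\ell(s_{i+1})+E_{i+1}\big\}.$$

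Since $\kappa$ is nondecreasing, $E_i\le\Lambda(s_i)\le\ell(s_i)$. Descending induction on $i$ now yields $|e(s_i)|\le C_S\mathrm e^{GE_i}$. By Lemma 3,

$$|y(\tau)|\le C_S\mathrm e^{-G\delta}A(\ell(\tau)).$$

In (L), we use the inequality

$$|\xi-\pi_R\xi'|\le\max\{|\xi-\xi'|,\ |\xi|-R\},$$

which is checked in each coordinate. With Lemma 4 and (16), it gives

$$|e(s_i)|\le C_S+L\max\big\{|e(s_{i+1})|,\ |y(s_{i+1})|-G\kappa(\tau)\big\}.$$

Since $|y(s_i)|\le G\ell(s_i)+C_S$ for $i\ge1$, iteration yields

$$|y(\tau)|\le C_S+G\Lambda(\tau)\le C_S-G\delta+A(\ell(\tau)).$$

In both cases, a sufficiently large $G$ gives (13) and the second half of (15). ∎

### 5.3. Proof of the positive parts of Theorems 1 and 2

Set $U=0$ on $[0,1)$ and start the first campaign at time $1$. The $n$th campaign uses the parameters of Proposition 1 with $S$ equal to $n$ plus the supremum of $|y|$ and $|U|$ so far. At each subsequent integer time, test (15) on the output observed in the current campaign. If it has failed on a set of positive measure, start the next campaign. This defines a feedback law.

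By Proposition 1 and causality, a campaign with $n\ge\max\{\|\phi\|_1,\bar w\}$ is never interrupted. Hence there is a last campaign, and (15) holds throughout it. Thus $y$ is bounded, and so are $u$ and $U$, by (5) and (6).

In (P), Lemma 4 shows that all fits of the last campaign satisfy $\|\phi-\chi\|_1\le4\bar w$. If $d=0$, they equal $\phi$. Then $e=0$, so $y=y^*=0$ from some time on, and $u$ and $U$ vanish in finite time.

It remains to prove (10). The ranges of $y$ before time $t$ increase with $t$. They converge in Hausdorff distance to the full range, which is compact. The fits are uniformly Lipschitz on bounded sets. In (L), clipping eventually leaves $y(s)$ unchanged, since $|y(s)|\le R_J$ after the last pulse. Therefore (14) gives

$$\limsup_{t\to\infty}\ \sup_{t<s\le t+p}|(\phi-\hat\phi_t)(y(s-q))|\le2\bar w .$$

Let $Y=\limsup_{t\to\infty}|y(t)|$. Lemma 5 with $\mathcal E'=\emptyset$ yields

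$$Y\le C\bar w(1+Y)^{N(b-1)},$$

where $C$ depends only on upper bounds for $\|\phi\|_1$ and $\bar w$. The exponent is below one, so $Y$ is bounded in terms of these two bounds. Substituting back gives $Y\le C'\bar w$, and (6) gives (10). ∎

## 6. Sharpness of the limits

In this section the feedback law is arbitrary, and $\bar w>0$ is a prescribed bound on the disturbance.

### 6.1. Input delay not exceeding the state delay

**Proposition 2.** Let $D_1\le D_2$, $b\ge\beta(r)$ and $\theta_0\in\mathbb R$. There are initial data such that every feedback law has an unbounded output for some $\phi=\theta\psi$ with $\theta\in[\theta_0,\theta_0+\bar w)$ and some $|w|\le\bar w$.

**Proof.** We let the disturbance act as a rounding error in the parameter. Write $\theta=\theta_0+\bar w\vartheta$ with $\vartheta\in[0,1)$, and put $\vartheta_n=2^{-n}\lfloor2^n\vartheta\rfloor$. For real $x$, let $n(x)$ be the least integer $n\ge0$ with $2^n\ge|x|^b$. Take

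$$w(t)=\bar w\big(\vartheta_{n(y_1(t-q))}-\vartheta\big)\psi(y(t-q)).$$

Then $|w|\le\bar w$, and at time $t$ equation (5) involves only the first $n(y_1(t-q))$ binary digits of $\vartheta$.

Let $M(t)=\max\{1,\sup_{(1-q,t)}|y_1|\}$, with $M(t)=1$ for $t\le1-q$. Put $a=\ln M$ and

$$\sigma(t)=a(t)-b\big(a(t-q)-a(t-p-q)\big).$$

We claim that

$$\int_0^1\sigma(t)^-\,d\vartheta\le C_1\qquad(t>1),\tag{17}$$

with $C_1$ independent of $t$, of the feedback and of the initial data.

Fix $t>1$ and let $t'=\max\{1,t-p\}$, so that $M(t'-q)=M(t-p-q)$. Let $I$ be the dyadic interval of length $2^{-n(M(t'-q))}$ containing $\vartheta$. All parameters in $I$ produce the same output and control up to time $t'$. These intervals therefore form a countable partition of $[0,1)$, which also settles measurability. They satisfy

$$|I|\ge\tfrac12M(t-p-q)^{-b}.\tag{18}$$

Since $p\le q$, the signals $y(\cdot-q)$ and $U(\cdot-p)$ on $(t',t)$ do not depend on $\vartheta\in I$. Solving the linear Volterra equation (5) there gives

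$$y_1=g_0+\vartheta g_1+O(\bar w),$$

where $g_0,g_1$ are independent of $\vartheta\in I$. The function $g_1$ is obtained from $\bar w\psi_1(y_1(\cdot-q))$ by applying the identity plus convolution with the $(1,1)$ entry of the resolvent kernel of $k$. This scalar Volterra operator has a uniformly bounded inverse on intervals of length at most $p$.

If $M(t-q)=M(t-p-q)$, then $\sigma(t)\ge0$. Otherwise $\|g_1\|_\infty\ge M(t-q)^b/C$. Let $\vartheta_*\in\mathbb R$ minimize $\|g_0+\vartheta g_1\|_\infty$. The triangle inequality gives

$$\|g_0+\vartheta g_1\|_\infty\ge\tfrac12|\vartheta-\vartheta_*|\,\|g_1\|_\infty .$$

Hence $CM(t)\ge|\vartheta-\vartheta_*|M(t-q)^b$. By (18),

$$\sigma(t)^-\le C+\Big(\ln\frac{|I|}{|\vartheta-\vartheta_*|}\Big)^+ .$$

The last term has mean at most $2$ over $I$. This proves (17).

By (1), there is $\lambda>0$ with $b(\mathrm e^{-\lambda q}-\mathrm e^{-\lambda(p+q)})\ge1$. Take $y=X\mathbf e_1$ on $(1-q,1)$ with $X>1$. Then $\sigma=\ln X$ on that interval and $\sigma=0$ before it. By (17) and Tonelli's theorem, some $\vartheta$ satisfies $\int_1^\infty\mathrm e^{-\lambda t}\sigma^-dt\le C_1/\lambda$. If its output were bounded, we would have

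$$q\mathrm e^{-\lambda}\ln X-\frac{C_1}\lambda\le\int_{\mathbb R}\mathrm e^{-\lambda t}\sigma\,dt=\Big(1-b\big(\mathrm e^{-\lambda q}-\mathrm e^{-\lambda(p+q)}\big)\Big)\int_{\mathbb R}\mathrm e^{-\lambda t}a\,dt\le0 .$$

This is false for large $X$. ∎

The same estimate shows that probing is needed to pass the exponent $4$.

**Proposition 3.** Let $m=1$, $c=f=0$, $D_1\le D_2$ and $b\ge4$. Suppose that a feedback law has $U(t)=0$ whenever $y(t+p-q)=0$. Then it does not stabilize $\mathcal V$. This applies to $U(t)=-\hat\phi_t(y(t+p-q))$ with any estimator taking values in $\mathcal V$.

**Proof.** Use the preceding construction with zero initial input, with $y=X$ on $(1-p,1)$ and with $y=0$ on $(1-q,1-p)$. Then $y$ vanishes outside the intervals $(1-p,1)+nq$. Consequently $a_n=a(1+nq)$ satisfies

$$\sigma(1+nq)=a_n-b(a_{n-1}-a_{n-2}),\qquad a_{-1}=a_{-2}=0.$$

By (17), some $\vartheta$ has $\sum_{n\ge1}2^{-n}\sigma(1+nq)^-\le C_1$. A bounded output would give $\ln X-C_1\le(1-b/4)\sum_{n\ge0}2^{-n}a_n\le0$, which is false for large $X$. ∎

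### 6.2. Input delay exceeding the state delay

In this regime the obstruction remains when $\phi$ is known.

**Proposition 4.** Let $N\ge1$ and $\phi=\theta\psi$ with $\theta\ne0$. Suppose that $N(b-1)>1$, or that $N(b-1)=1$ and $\bar w(b|\theta|)^N\ge3^{N+1}$. There are initial data such that every feedback law has an unbounded output for some $|w|\le\bar w$.

**Proof.** Put $M_n=2^nM_0$ and $Q_n=b|\theta|M_n^{b-1}$. For large $M_0$ and all $n\ge0$,

$$Q_n\ge3^{N+1},\qquad3^{N+1}M_n\le\bar wQ_n^N.\tag{19}$$

We construct disturbances $w^n$, vanishing after time $1+nq$, and sets $I_n\subset I_0=(1,1+p-Nq)$ of positive measure. The corresponding closed-loop outputs will satisfy

$$|y^n_1(\tau+(n+i)q)|\ge3^{i+1}M_n\qquad(\tau\in I_n,\ 0\le i<N).\tag{20}$$

Take $w^0=0$ and choose the initial input so that $y^0=3^NM_0\mathbf e_1$ on $(1,p)$. Then (20) holds for $n=0$.

Assume (20), and write $x_i(\tau)=y_1^n(\tau+(n+i)q)$ for $0\le i\le N$. Let $\delta_N=\pm3^{N+1}M_n$ have the sign of $x_N$, taken positive if $x_N=0$. For $i=N-1,\dots,0$, solve

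$$\theta\psi_1(x_i+\delta_i)-\theta\psi_1(x_i)=\delta_{i+1},\qquad|\delta_i|\le M_n .$$

On $[x_i-M_n,x_i+M_n]$, the function $\theta\psi_1$ is monotone with slope of modulus at least $Q_n$. By (19), a unique solution exists and $|\delta_i|\le|\delta_{i+1}|/Q_n$. The $\delta_i$ are measurable in $\tau$, and $|\delta_0|\le\bar w$.

Choose $I_{n+1}\subset I_n$ of small positive measure. Obtain $w^{n+1}$ from $w^n$ by adding $\delta_0(\tau)\mathbf e_1$ at the times $\tau+nq$ with $\tau\in I_{n+1}$. The output is unchanged before $1+nq$, so $U(\cdot-p)$ is unchanged before $1+nq+p$.

On this horizon, add $\delta_i(\tau)\mathbf e_1$ to $y^n$ at the times $\tau+(n+i)q$, for $\tau\in I_{n+1}$ and $0\le i\le N$. The resulting function solves the new equation (5) up to a convolution error of uniform size $O(|I_{n+1}|)$. The method of steps and the local Lipschitz property of $\phi$ show that it differs from $y^{n+1}$ by at most $M_n$ when $|I_{n+1}|$ is small. Thus

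$$|y_1^{n+1}(\tau+(n+i)q)|\ge(3^{i+1}-2)M_n\qquad(\tau\in I_{n+1},\ 0\le i\le N).$$

For $i\ge1$ the right side is at least $3^iM_{n+1}$, which is (20) for $n+1$.

The added disturbances have disjoint supports, so their sum is bounded by $\bar w$. Later additions do not alter the output on $I_{n+1}+nq$, where $|y_1|\ge M_n$. The final output is therefore unbounded. ∎

Propositions 2 and 4, with $|\theta|$ large in the borderline case, complete the proof of Theorem 1.

### 6.3. Lipschitz uncertainty

**Proposition 5.** Let $c=f=0$ and $d=0$. Let $j\le m$ and $n$ be positive integers with $j(1+1/n)\le1+r$. If $L^j\ge\beta(1/n)$, then $\mathcal L_L$ is not stabilizable.

**Proof.** We construct a scalar $L$-Lipschitz function $\varphi$ with $\varphi(0)=0$ and take

$$\phi(\xi)=\big(\varphi(\xi_j),L\xi_1,\dots,L\xi_{j-1},0,\dots,0\big).$$

Let $y_j=1$ on $(1-q,1)$. Iterating (5) gives

$$y_j(s+jq)=L^{j-1}\varphi(y_j(s))+V(s),\qquad s>1-q,\tag{21}$$

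where $V(s)$ is a linear combination of controls at times up to $s+jq-p$. Earlier values of $y_j$ are linear combinations of initial values and controls.

Put $t_i=1-q+ijq/n$. Let $H_i$ be the convex hull of $0$ and the range of $y_j$ on $(1-q,t_i)$, and let $a_i$ be its length. For $i\le0$ we have $H_i=\{0\}$.

Suppose that $y_j$ has been determined up to time $t_{i-1}$ and that $\varphi$ has been defined on $H_{i-1}$. Then $y$ and $U$ are determined up to time $t_{i-1}+q$, however $\varphi$ is extended. The hypothesis on $j,n$ gives $t_i+jq-p\le t_{i-1}+q$, so $V$ is determined up to time $t_i$. Also $y_j$ is determined up to time $t_{i-1}+jq\ge t_i$. In particular, $H_i$ is determined.

Extend $\varphi$ to $H_i$ with the same slope, $L$ or $-L$, on both new pieces. For each endpoint $\xi$ of $H_i$ outside $H_{i-1}$, choose $V_\xi$ so that $(\xi,V_\xi)$ belongs to the compact range of $(y_j,V)$ on $(t_{i-1},t_i)$. By (21), the number $L^{j-1}\varphi(\xi)+V_\xi$ lies in $H_{i+n}$. For an endpoint that has not moved, use the number $0\in H_{i+n}$ instead.

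The difference of these two numbers is $\pm L^j(a_i-a_{i-1})$ plus a quantity independent of the sign. One choice of sign therefore ensures

$$a_{i+n}\ge L^j(a_i-a_{i-1}).$$

Continue for all $i\ge1$, and extend $\varphi$ to $\mathbb R$ with the same Lipschitz constant. The inequality also holds for $i\le0$, and it is strict for $i=0$.

If $(a_i)$ were bounded, multiplication by $z^{i+n}$ with $z=n/(n+1)$ and summation would give $1>L^jz^n(1-z)=L^j/\beta(1/n)$. This contradicts the hypothesis. ∎

**Proof of Theorem 2(ii).** If $1/r=n$ is an integer, then $L_*=\beta(1/n)=(n+1)^{n+1}/n^n$. Apply Proposition 5 with $j=1$.

If $r=2$, then $\beta(2)=\beta(1/2)^{1/2}=3\sqrt3/2$. Apply it with $j=n=2$.

For odd $r$, put $x=j/(1+r)$. A direct computation gives

$$\frac1j\ln\beta\Big(\frac{1+r}j-1\Big)=\frac{g(x)+g(1-x)}{1+r},\qquad g(x)=-\frac{\ln(1-x)}x=\sum_{i\ge0}\frac{x^i}{i+1}.$$

The function $g$ is convex, so the minimum is attained at $x=1/2$ and equals $\ln16/(1+r)$. Apply Proposition 5 with $j=(r+1)/2$ and $n=1$. ∎

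## 7. Conclusion

For a first-order hyperbolic PIDE with an unknown inlet recycle satisfying Assumption 1, the growth that feedback can tolerate depends only on the ratio $(1+D_1)/(1+D_2)$. A long state delay gives the controller time to experiment and raises the limit. An input delay longer than the state delay lets disturbances pass through the nonlinearity before any correction arrives, which lowers the limit to at most two. The same controller attains the critical Lipschitz constant in the cases listed in Theorem 2.

The results concern the supremum norm, known delays and exact outlet measurements. The pulses are high and narrow, and no smallness of the transient is claimed. The limits under bounded actuator bandwidth or measurement noise remain open, as does the critical Lipschitz constant outside the cases of Theorem 2(ii).
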